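# The Minimax Cost of Integrating Local and Global Information on Non-Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph neural network MaGNet propagates node features with powers of the symmetrically normalized adjacency matrix, averages over the nodes, and fuses the first $K$ orders. Its existing generalization theory covers regular graphs, where all pooled orders coincide. We determine the cost of learning the fusion on non-regular graphs. For bounded scalar features, convex fusion weights and a correctly specified logistic model, we find the minimax excess misclassification and logistic risks up to absolute constants. The result holds for every sample size $n$, depth $K\ge 64$ and bound $N\ge64$ on the number of nodes. When $K$ and $N$ are both polynomial in $n$, the classification rate is $(\log n)/\sqrt n$. The best rate that is free of $K$ and $N$ is $n^{-3/8}$, and it is reached when both are exponential in $n^{1/4}$. The lower bounds hold for every learning algorithm on connected graphs with degrees 2 and 4, and maximum likelihood attains them. The exponent $3/8$ persists when a bounded neural critic of fixed architecture is also learned. It drops to $1/3$ when each sample has its own graph.

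## 1 Introduction

Multi-scale graph neural networks combine representations computed at several neighborhood orders (Abu-El-Haija et al., 2019; Sun et al., 2019; Oono and Suzuki, 2020; Chien et al., 2021). The MaGNet model of Zhou et al. (2023) does so for graph classification, with $n$ feature matrices observed on one fixed graph. Each order yields a mean-pooled embedding, and a weighted sum of the embeddings is passed to a classifier. For regular graphs, Zhou et al. give generalization bounds with complexity terms of order $n^{-1/2}$ that do not involve the number of nodes. They leave non-regular graphs open.

The restriction matters. On a regular graph, propagation preserves the average of the features, so every order produces the same embedding. The statistical cost of fusion appears only when the degrees differ.

Existing theory does not determine this cost. Norm-based bounds for graph networks control the gap between training and test loss (Garg et al., 2020; Liao et al., 2020; Martirosyan et al., 2026; Yi, 2026). Chen et al. (2026) give convergence rates for node regression with polynomial filters, under a bound on the receptive field. One may instead treat the $K$ embeddings as an arbitrary dictionary. The optimal rate of convex aggregation under squared loss is then $K/n$ for $K\le\sqrt n$ and $\{\log(eK/\sqrt n)/n\}^{1/2}$ for larger $K$ (Tsybakov, 2003; Lecué, 2013). For large $K$, this yields nothing better than $n^{-1/4}$ for classification.

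The closest results use the structure of matrix powers. Krylov matrices of symmetric operators have numerical rank $O(\log K\log(1/\varepsilon))$ (Beckermann and Townsend, 2017), a phenomenon exploited by Hazan et al. (2017). Gao et al. (2010) bound the entropy of mixtures of exponentials. For the fusion problem, these estimates give bounds that grow with $K$, and they do not show which complexities a graph can realize.

This paper gives matching upper and lower bounds, for bounded features and convex fusion weights. First, we show that on a fixed graph the pooled embeddings trace a path of bounded length in $L^2$, whatever the depth, the graph and the feature distribution. Second, in the scalar logistic model we obtain the minimax risks jointly in $n$, $K$ and $N$. In particular, no algorithm comes within $O(n^{-1/2})$ of the Bayes error uniformly over depth and graph size, and the optimal uniform rate is $n^{-3/8}$. Third, we show that this exponent is unchanged by a bounded neural critic of fixed architecture, and that it becomes $1/3$ if the graph varies across samples. All proofs are in the Appendix.

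## 2 Preliminaries

### 2.1 Graph Structure

Graphs are simple, undirected and connected. A graph $G$ has $N_G\ge2$ nodes, adjacency matrix $A$ and degree matrix $D$. The propagation matrix $\mathcal L=D^{-1/2}AD^{-1/2}$ is symmetric, with spectrum in $[-1,1]$. A graph instance is a feature matrix $X\in\mathbb R^{N_G\times T}$ with a label $y\in\{-1,1\}$. We observe $n$ independent instances from a common law. The graph is known and, except in Theorem 4.4, is the same for all instances.

### 2.2 Risks and Notation

Let $\varsigma(z)=1/(1+e^{-z})$ and $\operatorname{sign}0=1$. For a score function $f$, put
$$
\operatorname{err}(f)=P\{y\ne\operatorname{sign}f(X)\},\qquad R(f)=\mathbb E\log(1+e^{-yf(X)}).
$$
If $P(y=1\mid X)=\varsigma(f^*(X))$, Pinsker's and Jensen's inequalities give the standard comparison
$$
\operatorname{err}(f)-\operatorname{err}(f^*)\le 2\,\mathbb E|\varsigma(f)-\varsigma(f^*)|\le\sqrt{2\{R(f)-R(f^*)\}}. \tag{1}
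$$
We write $\mathcal N(\varepsilon,\mathcal S)$ for the covering number of $\mathcal S$. The *length* of a sequence $r_0,r_1,\dots$ in a normed space is $\|r_0\|+\sum_i\|r_{i+1}-r_i\|$. The constants $c,C$, and those implicit in $\asymp$, are absolute unless stated otherwise.

## 3 Estimation Model

### 3.1 Fusion of Orders

The pooled embedding of order $k$ and the fused embedding are
$$
\bar H^{(k)}=\frac1{N_G}\mathbf 1^\top\mathcal L^kX,\qquad \widetilde H_\alpha=\sum_{k=1}^K\alpha_k\bar H^{(k)}.
$$
The weights lie in the probability simplex $\Delta_K$, matching the convex hull studied by Zhou et al. (2023). The logit is $g(\widetilde H_\alpha)$ for a map $g$ that we call the critic. Any feature weight matrix can be absorbed into $g$. We estimate the model by maximum likelihood, that is, by minimizing the empirical version of $R$.

If $G$ is regular, then $\mathbf 1^\top\mathcal L=\mathbf 1^\top$, and $\widetilde H_\alpha$ does not depend on $\alpha$. The following example shows how two distinct degrees change this.

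### 3.2 Layered Cycles

Fix $m\ge16$ and signs $\sigma\in\{-1,1\}^{\mathbb Z_m}$, and put $q_a=3-\sigma_a\in\{2,4\}$. For each $a\in\mathbb Z_m$, take a layer of $8/q_a$ nodes. Join consecutive layers by four edges, so that each node of layer $a$ has $q_a/2$ neighbors in each adjacent layer. Depending on the layer sizes, these edges form a perfect matching, two disjoint two-edge stars, or a complete bipartite graph on $2+2$ nodes.

Let $G_\sigma$ be a connected component of this graph. It has at most $4m$ nodes, and its nodes in layer $a$ have degree $q_a$. Each node has equally many neighbors in the two adjacent layers. Hence $G_\sigma$ has the same number of edges between any two consecutive layers, and its number of nodes in layer $a$ is proportional to $1/q_a$.

Take $\theta=2\pi t/m$ with an integer $0<t<m/2$, and take $|\mu|\le1$. Give each node $v$ of layer $a$ the scalar feature
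$$
X_v=\tfrac14\sqrt{q_a}\,(\cos a\theta-\mu)\in[-1,1]. \tag{2}
$$
On functions of the layer, $D^{-1}A$ acts as simple random walk on $\mathbb Z_m$. Since $\mathcal L=D^{1/2}(D^{-1}A)D^{-1/2}$, we obtain
$$
\bar H^{(k)}=\tfrac14\big(c_\theta\cos^k\theta-\mu\Omega\big),\qquad c_\theta=\sum_a\omega_a\cos a\theta,\qquad \Omega=\sum_a\omega_a, \tag{3}
$$
where $\omega_a=q_a^{-1/2}/\sum_{a'}q_{a'}^{-1}$.

Now $q_a^{-1/2}$ equals a constant plus $\frac12(2^{-1/2}-2^{-1})\sigma_a$. Also $\sum_a\cos a\theta=0$ and $\sum_aq_a^{-1}\le m/2$. Therefore
$$
\tfrac15|\hat\sigma(\theta)|\le|c_\theta|\le\Omega,\qquad\text{where }\ \hat\sigma(\theta)=\frac1m\sum_a\sigma_a\cos a\theta. \tag{4}
$$
So the Fourier coefficients of the degree pattern decide which frequencies survive pooling. By Bessel's inequality, $d$ frequencies can all survive only with strength $O(d^{-1/2})$. In the lower bound, this constraint accounts for the difference between the exponents $3/8$ and $1/3$.

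## 4 Theory

We first bound the capacity of the fusion class, then state the minimax rates, and finally consider learned critics and varying graphs.

**Assumption 4.1.** Every row of $X$ has Euclidean norm at most 1.

**Assumption 4.2.** We have $T=1$ and $P(y=1\mid X)=\varsigma(\widetilde H_\alpha(X))$ for some $\alpha\in\Delta_K$.

Assumption 4.1 is the boundedness condition of Zhou et al. (2023), and it implies $\|\bar H^{(k)}\|\le1$. The law of $X$ is otherwise arbitrary. Assumption 4.2 isolates the fusion step by making the critic known.

**Theorem 4.1.** *Fix a graph $G$ and a feature distribution $Q$ satisfying Assumption 4.1. The sequences $(\bar H^{(k)})_{k\text{ odd}}$ and $(\bar H^{(k)})_{k\ge2\text{ even}}$ each have length at most 4 in $L^2(Q;\mathbb R^T)$. In this norm, for every $K$ and $\varepsilon>0$,*
$$
\log\mathcal N\big(\varepsilon,\{\widetilde H_\alpha:\alpha\in\Delta_K\}\big)\le C\varepsilon^{-2/3}.
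$$

For $T=1$, summing over the increments of the two sequences bounds the empirical Rademacher complexity of the fusion class by $8/\sqrt n$ on every graph. Thus uniform deviation bounds of order $n^{-1/2}$ for Lipschitz losses survive without regularity. The distance to the Bayes error behaves differently.

**Definition 4.1.** The minimax excess risks are
$$
\mathcal E_{01}(n,K,N)=\inf_{\hat f}\sup\mathbb E\{\operatorname{err}(\hat f)-\operatorname{err}(\widetilde H_\alpha)\},\qquad
\mathcal E_{\log}(n,K,N)=\inf_{\hat f}\sup\mathbb E\{R(\hat f)-R(\widetilde H_\alpha)\}.
$$
The infima range over all learning algorithms, which may use $G$ and output any score function. The suprema range over graphs with at most $N$ nodes and laws satisfying Assumptions 4.1–4.2.

**Definition 4.2.** For $s\ge1$ and $M\ge64$, the *effective number of orders* is
$$
d_*(s,M)=\ell_*\log\Big(1+\frac M{\ell_*}\Big),\qquad\text{where }\ \ell_*=\log\Big(1+\frac{s}{\log M}\Big).
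$$

**Theorem 4.2.** *Let $n\ge1$ and $M=\min(K,N)\ge64$. Then*
$$
\mathcal E_{01}(n,K,N)\asymp\sqrt{\frac{d_*(n^{1/4},M)}n},\qquad \mathcal E_{\log}(n,K,N)\asymp\frac{d_*(n^{1/4},M)}n.
$$
*Maximum likelihood over $\Delta_K$ attains both rates. The lower bounds hold on a single graph with degrees in $\{2,4\}$, even if the learner knows the law of $X$.*

The formula contains the following regimes.

| Range of $M=\min(K,N)\ge 64$ | $d_*$ | $\mathcal E_{01}$ |
|---|---|---|
| $M\le\log n$ | $M$ | $\sqrt{M/n}$ |
| $\log^2n\le M\le\exp(n^{1/5})$ | $\log M\,\log n$ | $\sqrt{\log M\,\log n/n}$ |
| $M\ge\exp(n^{1/4})$ | $n^{1/4}$ | $n^{-3/8}$ |

Since $d_*(s,M)\le Cs$ for all $M$, we obtain
$$
\sup_{K,N}\mathcal E_{01}(n,K,N)\asymp n^{-3/8},\qquad \sup_{K,N}\mathcal E_{\log}(n,K,N)\asymp n^{-3/4}.
$$
The lower bounds apply to every rule for choosing fusion weights, including the boosting rule of MaGNet. The logistic upper bound does not need a correct model: for any label distribution, it bounds the excess over $\min_\alpha R(\widetilde H_\alpha)$.

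We next allow vector features and an unknown critic.

**Assumption 4.3.** The logit is $g(\widetilde H_\alpha)$ with $\alpha\in\Delta_K$ and $g\in\mathcal G$. Here $\mathcal G$ is a class of $b$-Lipschitz maps from the unit ball of $\mathbb R^T$ to $[-b,b]$. In the supremum norm, $\mathcal G$ is compact and satisfies $\log\mathcal N(\varepsilon,\mathcal G)\le p\log(1+b/\varepsilon)$.

A multilayer perceptron with Lipschitz activations and $p$ bounded parameters satisfies these conditions on $\mathcal G$ for a suitable $b$.

**Theorem 4.3.** *Under Assumptions 4.1 and 4.3, on any fixed graph and for any $K$, maximum likelihood over $\mathcal G\times\Delta_K$ has expected excess logistic risk at most*
$$
C_b\Big\{n^{-3/4}+\frac{p\log(en)}n\Big\}.
$$
*If $\mathcal G$ is fixed and contains the map $z\mapsto z_1$, then the minimax excess misclassification risk, maximized over $K$ and $N$, is of exact order $n^{-3/8}$, with constants depending only on $b$ and $p$.*

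Thus, in the worst case, choosing the orders is harder than learning a critic of any fixed size. Our last result measures the benefit of observing all instances on the same graph.

**Theorem 4.4.** *Suppose the observations are independent copies of $(G,X,y)$, where $G$ is a random graph of unrestricted size and Assumptions 4.1–4.2 hold given $G$, with a common $\alpha$. For $n\ge1$ and $K\ge64$, the minimax excess misclassification and logistic risks are of exact order*
$$
\sqrt{d_*(n^{1/3},K)/n}\qquad\text{and}\qquad d_*(n^{1/3},K)/n.
$$
*Maximum likelihood attains both rates, and the lower bounds use only degrees in $\{2,4\}$. The suprema over $K$ are of order $n^{-1/3}$ and $n^{-2/3}$.*

## 5 Discussion

In the scalar logistic model, polynomially many orders on a graph of polynomial size cost as much as $\log^2n$ free parameters. Unlimited depth and size cost $n^{1/4}$ parameters on a fixed graph and $n^{1/3}$ on varying graphs. None of these counts can be reduced, even for bounded degrees.

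The results are worst-case, and we have not optimized the constants. The upper bounds concern maximum likelihood, and we do not claim that the boosting rule of MaGNet attains them. With a learned critic we determine the rate that is uniform in $K$ and $N$, but not the full dependence on these quantities. The proofs use symmetric normalization and mean pooling, so other normalizations and pooling operations remain to be studied.

## Appendix

### A. Proof of Theorem 4.1

We use two published results.

**Convex hulls** (Ball and Pajor, 1990; van der Vaart and Wellner, 1996, Theorem 2.6.9; Carl, 1997). Let $\mathcal S$ lie in the unit ball of a Hilbert space, with $\mathcal N(\varepsilon,\mathcal S)\le C_0\varepsilon^{-\kappa}$ for $0<\varepsilon\le1$. Then $\log\mathcal N(\varepsilon,\operatorname{conv}\mathcal S)\le C(C_0,\kappa)\,\varepsilon^{-2\kappa/(\kappa+2)}$.

If $\mathcal S$ is the union of two sequences of length at most $\eta$, then $\mathcal N(\varepsilon\eta,\mathcal S)\le4/\varepsilon$ for $\varepsilon\le1$. Taking $\kappa=1$ gives
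$$
\log\mathcal N(\varepsilon,\operatorname{conv}\mathcal S)\le C(\eta/\varepsilon)^{2/3}\qquad\text{for all }\varepsilon>0. \tag{5}
$$

**Eigenvalue counts** (Lyons and Oveis Gharan, 2018, Theorem 1.1). For a connected graph and $0<\delta<1$, the matrix $(I-\mathcal L)/2$ has fewer than $20N_G\delta^{1/3}$ eigenvalues in $(0,\delta]$.

Apply this to each component of the bipartite double cover of $G$. The cover has $2N_G$ nodes, and its spectrum is that of $\mathcal L$ together with that of $-\mathcal L$. It follows that
$$
\mathcal L^2\text{ has at most }1+40N_G\delta^{1/3}\text{ distinct eigenvalues in }[1-\delta,1]. \tag{6}
$$

We prove Theorem 4.1 together with the following refinement. Expansion on dyadic blocks follows the idea of Gao et al. (2010). The additional point is that the lengths contributed by the blocks have a bounded sum, which reflects the classical fact that Hilbert–Schmidt operators are absolutely summing.

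**Lemma A.1.** *In the setting of Theorem 4.1, let $N_G\le N$ and $M=\min(K,N)$, and let $1\le\ell\le M$ be an integer. There is a subspace $U$ of dimension at most $C\ell\log(1+M/\ell)$ such that*
$$
\bar H^{(k)}=v_k+r_k,\qquad v_k\in U,\qquad 1\le k\le K,
$$
*where the odd and even subsequences of $(r_k)$ each have length at most $4\cdot2^{-\ell}$.*

*Proof of Theorem 4.1 and Lemma A.1.* Fix a parity $o\in\{1,2\}$. Put $S=\mathcal L^2$, $u=\mathcal L^o\mathbf 1/\sqrt{N_G}$ and $Y=X/\sqrt{N_G}$. Then $\|u\|\le1$, $\|Y\|_F\le1$ and
$$
\bar H^{(2i+o)}=u^\top S^iY,\qquad 0\le i\le K.
$$

Fix $J\ge1$. For $0\le j<J$, let $\Pi_j$ be the spectral projection of $S$ for the block $2^{-j-1}<1-\lambda\le2^{-j}$. Let $\Pi_J$ be the projection for $0\le1-\lambda\le2^{-J}$. Define
$$
a_j=\|\Pi_ju\|\,\big(\mathbb E_Q\|\Pi_jY\|_F^2\big)^{1/2}.
$$
The projections are orthogonal and sum to the identity, so Cauchy–Schwarz gives $\sum_ja_j\le1$.

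On block $j$, set $x_j(\lambda)=1-2^j(1-\lambda)$. This lies in $[0,1/2]$ for $j<J$ and in $[0,1]$ for $j=J$. Expanding $\lambda^i=(1-2^{-j}+2^{-j}x_j)^i$ gives
$$
u^\top S^iY=\sum_{j=0}^J\sum_{\nu\ge0}w_{j\nu}(i)Z_{j\nu}, \tag{7}
$$
where
$$
w_{j\nu}(i)=P\{\operatorname{Bin}(i,2^{-j})=\nu\},\qquad Z_{j\nu}=u^\top\Pi_jx_j(S)^\nu Y.
$$
In $L^2(Q;\mathbb R^T)$ we have $\|Z_{j\nu}\|\le2^{-\nu}a_j$ for $j<J$, and $\|Z_{J\nu}\|\le a_J$.

Let $F_{j\nu}(i)=P\{\operatorname{Bin}(i,2^{-j})\ge\nu\}$, which is nondecreasing in $i$. Since $w_{j\nu}=F_{j\nu}-F_{j,\nu+1}$, the sequence $(w_{j\nu}(i))_{i\le K}$ has length at most $2F_{j\nu}(K)\le2$. Consequently, for $j<J$ and any $\ell\ge0$, the terms of block $j$ with $\nu\ge\ell$ have total length at most $4\cdot2^{-\ell}a_j$.

For Theorem 4.1, take $J$ so large that block $J$ contains no eigenvalue other than 1. Its contribution is then constant in $i$, with norm at most $a_J$. Taking $\ell=0$ in the other blocks bounds the total length by 4, for every $K$. The entropy bound follows from (5).

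For the lemma, take $J=\lceil3\log_2(2M/\ell)\rceil$, so that
$$
2^{-J}\le(\ell/2M)^3\le\ell/(8M).
$$
Let $U$ contain the $Z_{j\nu}$ with $j\le J$ and $\nu<\ell$, for both parities, and put the corresponding terms of (7) into $v_k$. It remains to treat block $J$.

* If $M=K$, then for $\nu\ge\ell$,
$$
F_{J\nu}(K)\le\binom K\nu2^{-J\nu}\le\Big(\frac{e\ell}{8\nu}\Big)^\nu\le2^{-\nu}.
$$
The remaining terms of block $J$ therefore have length at most $4\cdot2^{-\ell}a_J$.

* If $M=N<K$, then by (6) block $J$ contains at most $1+20\ell$ distinct eigenvalues. Add to $U$ the functions $u^\top E_\lambda Y$, where $E_\lambda$ are the corresponding eigenprojections, and put the whole block into $v_k$.

In both cases the remainder has length at most $4\cdot2^{-\ell}\sum_ja_j\le4\cdot2^{-\ell}$. Finally, $\dim U\le2\{(J+21)\ell+1\}\le C\ell\log(1+M/\ell)$. ∎

### B. Upper Bounds

We first record some elementary facts about $d_*=d_*(s,M)$. The function $x\mapsto x\log(1+M/x)$ is increasing and concave, and it is of order $M$ for $x\ge M$. Moreover:

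* If $\log M\ge s$, then $\ell_*\asymp s/\log M$ and $d_*\asymp s$.
* If $\log M<s$, then $\ell_*>\log2$, $\ d_*\ge c\log M$ and $e^{\ell_*}\asymp s/\log M$.

The next lemma is a version of the offset Rademacher argument of Liang et al. (2015). We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical $L^2$ inner product and norm.

**Lemma B.1.** *Let $\mathcal F$ be a class of functions with values in $[-b,b]$, and let $\hat f$ minimize the empirical logistic risk over $\mathcal F$. Let $f^*\in\mathcal F$ be the true logit or, if $\mathcal F$ is convex, a minimizer of $R$ over $\mathcal F$.*

*Suppose that on every sample $\mathcal F\subset U+\mathcal S$, where $U$ is a subspace of dimension at most $d$, and $\log\mathcal N(\varepsilon,\mathcal S)\le\Phi(\varepsilon)$ in $\|\cdot\|_n$ for a nonincreasing $\Phi$. Then, for every $t>0$,*
$$
\mathbb E\{R(\hat f)-R(f^*)\}\le C_b\Big\{\frac{d+\Phi(t)}n+t^2+\frac1{\sqrt n}\int_0^t\sqrt{\Phi(\varepsilon)}\,d\varepsilon\Big\}.
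$$

*Proof.* Constants in this proof may depend on $b$. For $h\in\mathcal F-f^*$, let $\Lambda_h$ be the loss of $f^*+h$ minus the loss of $f^*$. Write $P$ and $P_n$ for the population and empirical means. Strong convexity of the loss on $[-b,b]$ and first-order optimality of $f^*$ give $P\Lambda_h\ge c_0Ph^2$.

For $h=\hat f-f^*$ we have $P_n\Lambda_h\le0$. Hence
$$
P\Lambda_h\le2(P-P_n)\Lambda_h-c_0Ph^2=(P-P_n)\chi_h-\tfrac{c_0}2(P+P_n)h^2,
$$
where $\chi_h=2\Lambda_h-\frac{c_0}2h^2$. At each observation, $\chi_h$ is a Lipschitz function of the value of $h$.

Take the supremum over $h$ and symmetrize with Rademacher signs $\xi$. Then apply the contraction inequality, which remains valid in the presence of an additive term depending on $h$ (Meir and Zhang, 2003). This gives
$$
\mathbb E\{R(\hat f)-R(f^*)\}\le C\,\mathbb E\sup_h\big\{\langle\xi,h\rangle_n-c\|h\|_n^2\big\}.
$$

Fix the sample and split $h$ into its orthogonal projections on $U$ and $U^\perp$. The supremum over $U$ has expectation at most $d/(4cn)$.

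The projections $r$ on $U^\perp$ form a set with entropy at most $\Phi$. Choose a $t$-net of this set, and let $r'$ be the point assigned to $r$. Then $\|r\|_n^2\ge\frac12\|r'\|_n^2-t^2$. For each net point,
$$
\mathbb E_\xi\exp\big[cn\{\langle\xi,r'\rangle_n-\tfrac c2\|r'\|_n^2\}\big]\le1,
$$
so the expected maximum of the expression in braces over the net is at most $\Phi(t)/(cn)$.

The differences $r-r'$ have norm at most $t$ and entropy at most $2\Phi(\varepsilon)$ for $\varepsilon\le t$. Dudley's inequality bounds $\mathbb E_\xi\sup\langle\xi,r-r'\rangle_n$ by a constant times the integral term. ∎

**Fixed graph.** Let $s=n^{1/4}$, and apply Appendix A with $Q$ the empirical distribution. Suppose the remainders have length at most $\eta$. By (5), we may take $\Phi(\varepsilon)=C(\eta/\varepsilon)^{2/3}$. With $t=\eta^{1/4}n^{-3/8}$, Lemma B.1 gives
$$
\mathbb E\{R(\hat f)-\min_\alpha R(\widetilde H_\alpha)\}\le C(d+\eta^{1/2}s)/n. \tag{8}
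$$
We show that the right side can be made at most $Cd_*/n$.

* If $\log M\ge s$, use Theorem 4.1 with $d=0$ and $\eta=4$.
* If $\log M<s$, put $\ell=\lceil3\ell_*\rceil\le5\ell_*$. When $\ell\le M$, Lemma A.1 gives $d\le Cd_*$ and $\eta=4\cdot2^{-\ell}\le4e^{-2\ell_*}$. Thus $\eta^{1/2}s\le C\log M\le Cd_*$.
* If $\log M<s$ and $\ell>M$, let $U$ be the span of all the $\bar H^{(k)}$. These are $K$ linear functions of $X\in\mathbb R^{N_G}$, so $d\le M\le Cd_*$, and there is no remainder.

Together with (1), this proves the upper bounds of Theorem 4.2.

**Learned critic.** By Theorem 4.1 and the Lipschitz condition, the class $\{g(\widetilde H_\alpha)\}$ has entropy at most
$$
\Phi(\varepsilon)=C_b\varepsilon^{-2/3}+p\log(1+C_b/\varepsilon).
$$
Apply Lemma B.1 with $d=0$ and $t=n^{-3/8}$. The second term of $\Phi$ contributes at most $C_b\,t\sqrt{p\log(en)/n}\le C_b\{t^2+p\log(en)/n\}$ to the integral term. With (1), this proves the upper bounds of Theorem 4.3.

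**Varying graphs.** Let $s=n^{1/3}$ and $M=K$. In the case $M=K$ of Lemma A.1, neither $J$ nor the coefficients $w_{j\nu}(i)$ depend on the graph. Regard $Z_{j\nu}$ as a function of $(G,X)$. We then have the same decomposition, with the same bound on $\dim U$. Applying Appendix A to point masses shows that the length bounds hold *pointwise* in $(G,X)$.

Suppose a scalar sequence $(r_i)$ has pointwise length at most $\eta$, and let $Q$ be any distribution of $(G,X)$. Put $\zeta_i=\mathbb E_Q\sum_{i'<i}|r_{i'+1}-r_{i'}|\in[0,\eta]$. Then
$$
\|r_i-r_{i'}\|_{L^2(Q)}^2\le\eta\,|\zeta_i-\zeta_{i'}|.
$$
So the sequence is covered by $1+\varepsilon^{-2}$ balls of radius $\varepsilon\eta$. The convex hull theorem with $\kappa=2$ gives $\Phi(\varepsilon)=C\eta/\varepsilon$.

With $t=(\eta/n)^{1/3}$, Lemma B.1 yields (8) with $\eta^{2/3}$ in place of $\eta^{1/2}$. The same three choices of $d$ and $\eta$, followed by (1), prove the upper bounds of Theorem 4.4. ∎

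### C. Lower Bounds

Let $B=2^{10}$. Fix integers $\ell\ge1$ and $J\ge0$ with
$$
64\,\ell B^{2J}\le M, \tag{9}
$$
and put $m=16\ell B^J$ and $d=\ell(J+1)$. Let $\Theta$ consist of the $d$ frequencies
$$
\theta_{ji}=\frac{\pi(\ell+i)}{8\ell B^j}\in B^{-j}\Big(\frac\pi8,\frac\pi4\Big],\qquad0\le j\le J,\quad1\le i\le\ell.
$$
They are distinct integer multiples of $2\pi/m$. Hence the functions $a\mapsto\sqrt2\cos a\theta$, for $\theta\in\Theta$, are orthonormal under the uniform law on $\mathbb Z_m$. By (9), every graph $G_\sigma$ has at most $M$ nodes.

Geometrically spaced clusters of points also appear in the determinant estimate of Gao et al. (2010). Here we need interpolating polynomials with small coefficients. For a polynomial, $\|\cdot\|_1$ denotes the sum of the absolute values of its coefficients.

**Lemma C.1.** *There are polynomials $\psi_\theta$, for $\theta\in\Theta$, of degree at most $K$ such that*
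$$
\psi_\theta(0)=\psi_\theta(1)=0,\qquad\psi_\theta(\cos\theta')=\mathbb 1\{\theta=\theta'\}\quad(\theta'\in\Theta),\qquad\|\psi_\theta\|_1\le2^{13\ell+1}.
$$

*Proof.* On $[0,\pi/4]$ we have $\theta^2/2\le-\log\cos\theta\le\theta^2$. Thus
$$
-\log\big(\cos\theta_{j'i'}\big)^{B^{2j}}\in B^{2(j-j')}\Big[\frac{\pi^2}{128},\frac{\pi^2}{16}\Big]. \tag{10}
$$
In particular, $z_{ji}=(\cos\theta_{ji})^{B^{2j}}$ satisfies $z_{ji}\ge1/2$ and $z_{ji}(1-z_{ji})\ge1/16$.

On $B^{-j}[\pi/8,\pi/4]$, the derivative of $(\cos\theta)^{B^{2j}}$ has absolute value $B^{2j}(\cos\theta)^{B^{2j}}\tan\theta\ge\pi B^j/16$. Hence $|z_{ji}-z_{ji'}|\ge|i-i'|/(16\ell)$.

The Lagrange polynomial $\Gamma_{ji}(z)=\prod_{i'\ne i}(z-z_{ji'})/(z_{ji}-z_{ji'})$ therefore satisfies
$$
\|\Gamma_{ji}\|_1\le\frac{(32\ell)^{\ell-1}}{(i-1)!\,(\ell-i)!}\le\frac{(64\ell)^{\ell-1}}{(\ell-1)!}\le2^{8\ell}.
$$
Define
$$
\phi_{ji}(\lambda)=\Gamma_{ji}(z)\Big\{\frac{z(1-z)}{z_{ji}(1-z_{ji})}\Big\}^\ell,\qquad z=\lambda^{B^{2j}}.
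$$
This polynomial vanishes at 0 and 1, has degree at most $3\ell B^{2J}\le K$, and satisfies $\|\phi_{ji}\|_1\le2^{13\ell}$. Also $\phi_{ji}(\cos\theta_{ji'})=\mathbb 1\{i=i'\}$.

Now evaluate it at $\lambda=\cos\theta_{j'i'}$, where $r=|j-j'|\ge1$. By (10), $1-z\le B^{-2r}$ if $j'>j$, while $z\le\exp(-B^{2r}/16)\le16B^{-2r}$ if $j'<j$. In both cases
$$
|\phi_{ji}(\cos\theta_{j'i'})|\le(2^{16}B^{-2r})^\ell\le16^{-r\ell}.
$$
The matrix $V=(\phi_\theta(\cos\theta'))_{\theta,\theta'}$ thus has unit diagonal, and its off-diagonal absolute row sums are at most $2\ell/(16^\ell-1)<1/2$. So $V$ is invertible, and the absolute row sums of $V^{-1}$ are at most 2. Take $\psi_\theta=\sum_{\theta'}(V^{-1})_{\theta\theta'}\phi_{\theta'}$. ∎

The next lemma is an elementary weak form of the theorem of de Leeuw et al. (1977) on bounded functions with large Fourier coefficients.

**Lemma C.2.** *There are signs $\sigma$ and a set $I\subset\Theta$ with $|I|\ge d/32$ such that $|\hat\sigma(\theta)|\ge1/(8\sqrt d)$ for all $\theta\in I$.*

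*Proof.* Let $\xi_\theta$ be independent Rademacher signs. Khintchine's inequality and the bound $\sum_\theta\cos^2a\theta\le d$ give
$$
\mathbb E\,\frac1m\sum_a\Big|\sum_\theta\xi_\theta\cos a\theta\Big|\ge\frac1{2m}\sum_a\Big(\sum_\theta\cos^2a\theta\Big)^{1/2}\ge\frac{\sqrt d}4.
$$
Fix $\xi$ attaining at least this value, and put $\sigma_a=\operatorname{sign}\sum_\theta\xi_\theta\cos a\theta$. Then $\sum_\theta|\hat\sigma(\theta)|\ge\sqrt d/4$, while Bessel's inequality gives $\sum_\theta\hat\sigma(\theta)^2\le1/2$.

Let $I=\{\theta:|\hat\sigma(\theta)|\ge1/(8\sqrt d)\}$. The frequencies outside $I$ contribute at most $\sqrt d/8$ to the first sum. By Cauchy–Schwarz, $\sqrt d/8\le\sqrt{|I|/2}$. ∎

**A hypercube of models on one graph.** Use the graph $G_\sigma$ given by Lemma C.2. By (4), $|c_\theta|\ge1/(40\sqrt d)$ for $\theta\in I$. Put
$$
\gamma=\min\Big\{\sqrt{\frac d{32n}},\ \frac{2^{-13\ell}}{320\,d^{3/2}}\Big\},\qquad\rho_\theta=\frac{4\gamma}{c_\theta}. \tag{11}
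$$
Write $\psi_\theta(\lambda)=\sum_{k=1}^K\beta_{\theta k}\lambda^k$. Then $\sum_k\beta_{\theta k}=0$, and
$$
\sum_{\theta\in I}\sum_k|\rho_\theta\beta_{\theta k}|\le d\cdot160\gamma\sqrt d\cdot2^{13\ell+1}\le1.
$$
We can therefore choose $\alpha^0\in\Delta_K$ with $\alpha^0_k\ge\sum_{\theta\in I}|\rho_\theta\beta_{\theta k}|$ for every $k$. For $\tau\in\{-1,1\}^I$, the weights
$$
\alpha^\tau_k=\alpha_k^0+\sum_{\theta\in I}\tau_\theta\rho_\theta\beta_{\theta k}
$$
are nonnegative and sum to one.

Let $x^\theta$ be the feature vector (2) with $\mu=\Omega^{-1}c_\theta\sum_k\alpha^0_k\cos^k\theta$. By (4), $|\mu|\le1$. This choice cancels the contribution of $\alpha^0$ in (3), and Lemma C.1 gives
$$
\widetilde H_{\alpha^\tau}(x^\theta)=\tfrac14c_\theta\tau_\theta\rho_\theta=\gamma\tau_\theta\qquad(\theta\in I). \tag{12}
$$
In particular, the points $x^\theta$ are distinct. Let $X$ be uniform on them, and draw the labels from the model with weights $\alpha^\tau$.

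We apply Assouad's argument. If $\tau$ and $\tau'$ differ in one coordinate, the Kullback–Leibler divergence between the two sample laws is
$$
\frac{n\gamma\tanh(\gamma/2)}{|I|}\le\frac{n\gamma^2}{2|I|}\le\frac12.
$$
Their total variation distance is therefore at most $1/2$. For uniformly random $\tau$, any learner then has $\operatorname{sign}\hat f(x^\theta)\ne\tau_\theta$ with probability at least $1/4$, for each $\theta\in I$. Each such error adds $\tanh(\gamma/2)/|I|$ to the excess risk. Since $\gamma\le1$,
$$
\mathcal E_{01}\ge\tfrac14\tanh(\gamma/2)\ge\gamma/10. \tag{13}
$$

**Varying graphs.** Here $M=K$ and $I=\Theta$. For each $\theta$, use the graph $G_\sigma$ with $\sigma_a=\operatorname{sign}\cos a\theta$. Then $\hat\sigma(\theta)\ge m^{-1}\sum_a\cos^2a\theta=1/2$, so $|c_\theta|\ge1/10$. The same construction, with $c_\theta$ and $\Omega$ computed on that graph, works with
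$$
\gamma=\min\Big\{\sqrt{\frac dn},\ \frac{2^{-13\ell}}{80\,d}\Big\}. \tag{14}
$$
The input is now uniform on the $d$ pairs of a graph and its feature vector, and (12) and (13) hold as before.

**Choice of $\ell$ and $J$.** Let $s=n^{1/4}$ for a fixed graph and $s=n^{1/3}$ for varying graphs. By (11) and (14), in both cases
$$
d\,2^{9\ell}\le Cs\quad\Longrightarrow\quad\gamma\ge c\sqrt{d/n}. \tag{15}
$$
For $1\le\ell\le M/64$, let $J(\ell)$ be the largest integer satisfying (9). Then $J(\ell)+1\asymp\log(1+M/\ell)$.

* If $\log M\ge s$, take $\ell=1$ and $J+1=\min\{J(1)+1,\lceil s\rceil\}$. Then $d\asymp s\asymp d_*$, and the condition in (15) holds.

* If $\log M<s$, take $\ell=\max\{1,\lfloor\min(\ell_*,M)/64\rfloor\}$ and $J=J(\ell)$. Then $\ell\asymp\min(\ell_*,M)$, so $d\asymp d_*$. Since $\ell2^{9\ell}\le e^{7\ell}\le e^{7+\ell_*}$, we also have $d\,2^{9\ell}\le Ce^{\ell_*}\log M\le C's$.

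In each case, (13) and (15) give $\mathcal E_{01}\ge c\sqrt{d_*/n}$. By (1) and Jensen's inequality, $\mathcal E_{\log}\ge\mathcal E_{01}^2/2\ge cd_*/n$. This completes the proofs of Theorems 4.2 and 4.4.

For the lower bound in Theorem 4.3, take $\min(K,N)\ge\max\{64,\exp(n^{1/4})\}$. Place the scalar features in the first column of $X$, set the other columns to zero, and use $g(z)=z_1$. ∎
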